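\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\crefname{assumption}{Assumption}{Assumptions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathscr{D}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\II}{\mathscr{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
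\newcommand{\BV}[1]{|#1|_{\mathrm{BV}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Optimal mesh-independent rates for nonsmooth primal-dual multigrid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual multigrid for $\min_x F(x)+E(x)+G(Kx)$ is known to converge at the rate $O(1/N)$, but with a constant that blows up as the mesh is refined.
We introduce a multigrid method with multiplicative updates on every level.
On problems of total variation type, its objective error after $N$ cycles of linear cost is $O(\log^2N/N)$, uniformly in the mesh.
This is optimal up to the logarithm: no translation-invariant multigrid method has a uniform rate better than $1/N$, even with exact coarse solves and a strongly convex data term.
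With aggregation in place of interpolation, we obtain the rate $1/N$, up to logarithms of the problem size, for arbitrary pointwise convex $F$, including hard constraints, on unstructured meshes and weighted graphs.
That variant needs only $O(\varepsilon^{-1/2})$ gradients of $E$ for accuracy $\varepsilon$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Primal-dual proximal splitting (PDPS) \cite{CP,Condat,Vu} is a standard method for the problem
\begin{equation}
\label{eq:problem}
\min_{x\in X}~J(x):=F(x)+E(x)+G(Kx),
\end{equation}
where $F$ and $G$ are convex and possibly nonsmooth, $E$ is convex with $L$-Lipschitz gradient, and $K$ is linear.
Its iterations are cheap.
However, when $K$ is a difference operator on a grid of width $h$, the step lengths must shrink with $h$, and the iteration count grows.
For elliptic equations, multigrid removes such growth entirely.
We ask to what extent it can do so for \eqref{eq:problem}.

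Coarse-grid corrections in the style of \cite{Nash} have been combined with smoothing \cite{Parpas}, with forward-backward splitting \cite{Ang,GV25}, and, by Guerra and Valkonen \cite{GV26}, with the PDPS.
The latter observe large savings on imaging problems, prove an $O(1/N)$ rate for the ergodic Lagrangian gap, and ask for a theoretical analysis of the savings.
Their estimate does not provide one, as its constant is no smaller than that of the single-grid method.
Starting from zero, that constant is at least $\norm{K}\norm{\hat x}\norm{\hat y}-\iprod{K\hat x}{\hat y}$ for a primal-dual solution $(\hat x,\hat y)$.
For total variation (TV), this is of order $1/h$.

The best mesh-independent rate for TV denoising that we have found in the literature, among methods with nearly linear cost per iteration, is $O(N^{-2/3})$.
It is due to Jacobs, L\'eger, Li and Osher \cite[Theorem 3.3]{JLLO}, who precondition the PDPS by the Laplacian.
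Overlapping Schwarz methods achieve $O(1/N)$ for the dual energy \cite{CTWY}, but each of their iterations solves TV problems on subdomains.

\emph{We show that the best mesh-independent rate of geometric multigrid on the class of TV-type problems is $1/N$, up to a factor $\log^2N$.}
The upper bound is achieved by \cref{alg:geometric}, where $R_\ell$ and $P_\ell$ are the standard transfer operators for the level of width $h_\ell$, and $S$ is a local average.
One iteration is one V-cycle.
There is no line search, no linear system and no smoothing parameter, and the step length $\tau$ depends neither on the mesh nor on the target accuracy.

\begin{algorithm}[t]
\caption{Entropic primal-dual multigrid}
\label{alg:geometric}
\begin{algorithmic}[1]
\Require A problem satisfying \cref{ass:grid}, with $K$ and $g_i$ from \eqref{eq:lift}.
\State Set $\kappa:=(3d+1)\alpha$ and $\tau:=\kappa/(29\kappa+8L)$.
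\State Set $x^0:=0$, $y^{-1}:=y^0:=0$, $w^0_{\ell,\pm}:\equiv h_\ell^2$ and $\mu^0:\equiv2\kappa\sum_{\ell=0}^m h_\ell$.
\For{$k=0,\ldots,N-1$}
\State $r^k:=\nabla E(x^k)+K^*y^k$ and $\vartheta^k:=\frac12(|y^k|^2-|y^{k-1}|^2)$
\For{$\ell=m,\ldots,0$} \Comment{Restriction}
\State $w^{k+1}_{\ell,\pm}:=\min\bigl\{2,\;w^k_{\ell,\pm}\exp\bigl(\mp\tau\kappa^{-1}h_\ell R_\ell r^k-\tau SR_\ell\vartheta^k\bigr)\bigr\}$
\EndFor
\State $x^{k+1}:=\sum_\ell P_\ell(w^{k+1}_{\ell,+}-w^{k+1}_{\ell,-})$ \Comment{Prolongation}
\State $\mu^{k+1}:=\kappa\sum_\ell h_\ell^{-1}P_\ell S(w^{k+1}_{\ell,+}+w^{k+1}_{\ell,-})$
\State $y_i^{k+1}:=\prox_{g_i^*/\mu_i^{k+1}}\bigl([\mu^ky^k+K(2x^{k+1}-x^k)]_i/\mu_i^{k+1}\bigr)$ for all $i$ \Comment{Dual step}
\EndFor
\State \Return $\tilde x^N:=\frac1N\sum_{k=1}^Nx^k$
\end{algorithmic}
\end{algorithm}

The design rests on the fact that TV controls the multilevel coefficients of an image in $\ell^1$, while the dual variable is bounded in $\ell^\infty$.
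We therefore update the coefficients multiplicatively, and let their local size determine the dual step length.
If the weights were frozen at $w_{\ell,\pm}\equiv h_\ell$, the linearized response to the residual would be the BPX preconditioner \cite{BPX}.
Letting them vary allows each level to concentrate on the edges of the solution.

We analyze such steps abstractly in \cref{sec:splitting}.
In \cref{sec:geometric}, we prove for \cref{alg:geometric} that
\begin{equation}
\label{eq:intro:rate}
J(\tilde x^N)-\min J\le C\,\frac{\log^2(N+1)}{N}\quad\text{with $C$ independent of $h$.}
\end{equation}
There, the grid is uniform and $F$ is Lipschitz.
In \cref{sec:aggregation}, we remove both restrictions, at the price of logarithms of the problem size.
The function $F$ may then be any sum of convex functions of the nodal values, and it is passed to the coarse levels exactly, by infimal convolution.
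This covers obstacles and inpainting, as well as weighted TV on graded finite element meshes.
For isotropic TV denoising on a graph of bounded degree with $n$ nodes, relative accuracy $\varepsilon$ costs $\tilde O(n/\varepsilon)$ operations, compared with $\tilde O(n^{4/3}\varepsilon^{-8/3})$ in \cite{CMMP}.
In \cref{sec:lower}, we prove that the exponent in \eqref{eq:intro:rate} cannot be improved.
In particular, geometric multigrid cannot make the accelerated $O(1/N^2)$ rate for strongly convex problems \cite{CP} uniform in the mesh.

Our main debt is to Sherman's area convexity \cite{Sherman17}, in the form used in \cite{JST,JT}, which couples an entropy with a quadratic that is weighted by the other variable.
Together with congestion approximators \cite{Sherman13,RST,Peng}, it solves undirected maximum flow in $\tilde O(1/\varepsilon)$ extragradient iterations.
That is essentially the case of anisotropic TV with a linear data term.
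For objectives that separate over the edges of a graph, almost linear time algorithms of high accuracy are also known \cite{CKLPPS}, but isotropic TV does not separate in this way.
The dual step lengths are a variable form of diagonal preconditioning \cite{PC}, and comparison with a smoothed minimizer appears in \cite{JLLO,Chizat}.
What we add is a single-loop PDPS form of area convexity, a bound with no dependence on the mesh, the treatment of general $F$, $E$ and Lipschitz $G$, and the lower bounds.

\section{Entropic primal-dual splitting}
\label{sec:splitting}

This section contains the estimate on which both of our multigrid methods rest.
All spaces are finite-dimensional.
The dual variable $y=(y_e)_{e\in\II}$ has one vector component for each \emph{element} $e$ of a finite set $\II$.
For weights $b_e>0$, we set $\iprod{y}{y'}:=\sum_eb_e\,y_e\cdot y_e'$, and use the same weights for scalar fields on $\II$.
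Products, inequalities, and the Euclidean length $|\cdot|$ are taken componentwise, and $\norm{\cdot}_1:=\iprod{|\cdot|}{1}$.

\begin{assumption}
\label{ass:abstract}
$G(z)=\sum_eb_eg_e(z_e)$, where each $g_e$ is convex and $1$-Lipschitz.
The coefficient space $W$ has the inner product $\iprod{w}{w'}=\sum_j\pi_jw_jw_j'$ for some $\pi_j>0$.
The matrix $B:W\to\R^\II$ has non-negative entries and no zero row, and $B^*1=1$.
The convex set $\CC\subset\{(x,w)\in X\times W\mid w\ge0\}$ satisfies
\begin{equation}
\label{eq:majorant}
|K(x-x')|\le B|w-w'|\quad\text{for all}\quad(x,w),(x',w')\in\CC.
\end{equation}
\end{assumption}

Other Lipschitz factors can be absorbed into $K$.
The assumption implies that $|y|\le1$ on $\dom G^*$, and that $\iprod{Bw}{1}=\norm{w}_1$ for $w\ge0$.
We denote the Kullback--Leibler divergence by
\[
\KL(w,w'):=\iprod{w\log(w/w')-w+w'}{1}\qquad(w\ge0,\ w'>0).
\]

The method starts from $(x^0,w^0)\in\CC$ with $w^0>0$, and from $y^{-1}=y^0=0$.
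We write
\[
s^k:=\tfrac12|y^k|^2,\qquad\mu^k:=Bw^k,\qquad\text{and}\qquad\tilde x^N:=\frac1N\sum_{k=1}^Nx^k.
\]
Given a convex function $F^k$, the primal step takes $(x^{k+1},w^{k+1})$ to minimize over $\CC$, exactly or approximately, the function
\begin{equation}
\label{eq:primal}
\Theta^k(x,w):=F^k(x)+\iprod{y^k}{Kx}+\iprod{s^k-s^{k-1}}{Bw}+\tau^{-1}\KL(w,w^k).
\end{equation}
The dual step is
\begin{equation}
\label{eq:dual}
y_e^{k+1}:=\prox_{g_e^*/\mu_e^{k+1}}\bigl([\mu^ky^k+K(2x^{k+1}-x^k)]_e/\mu_e^{k+1}\bigr)\qquad(e\in\II).
\end{equation}
The third term of \eqref{eq:primal} compensates for the variation of the dual metric $\mu^k$.

All that we need from the primal step is, for some $\rho_k\in\R$, the three-point inequality
\begin{equation}
\label{eq:three}
\Theta^k(x^{k+1},w^{k+1})+\tau^{-1}\KL(w,w^{k+1})+\rho_k\le\Theta^k(x,w).
\end{equation}

\begin{lemma}
\label{lem:three}
Suppose that $F^k-\lambda\norm{\cdot}^2$ is convex for some $\lambda\ge0$, and that $(x^{k+1},w^{k+1})$ minimizes $\Theta^k$ over $\CC$, with $w^{k+1}>0$.
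Then \eqref{eq:three} holds for all $(x,w)\in\CC$ with $\rho_k=\lambda\norm{x-x^{k+1}}^2$.
\end{lemma}

\begin{proof}
The function $\Theta^k(x,w)-\tau^{-1}\KL(w,w^{k+1})-\lambda\norm{x-x^{k+1}}^2$ is convex.
At $(x^{k+1},w^{k+1})$ it has the same value and directional derivatives as $\Theta^k$.
Hence it, too, is minimized there.
\end{proof}

The next lemma takes the place of Young's inequality.
It does not require $w$ and $w'$ to be comparable.
This matters, because a nonsmooth $F^k$ can force long steps.

\begin{lemma}
\label{lem:young}
Let \cref{ass:abstract} hold, $w\ge0$, $w'>0$ and $\lambda>0$.
Then $\norm{w'}_1\le2\KL(w,w')+2\norm{w}_1$, and every $\eta\in\R^\II$ with $0\le\eta\le\lambda$ satisfies
\[
\iprod{B|w-w'|}{\eta}\le\lambda\KL(w,w')+\lambda^{-1}\iprod{Bw'}{\eta^2}.
\]
\end{lemma}

\begin{proof}
The Fenchel--Young inequality gives $\iprod{\theta}{w}\le\KL(w,w')+\iprod{w'}{\exp(\theta)-1}$ for all $\theta\in W$.
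The choice $\theta\equiv-\log2$ proves the first claim.
For the second, take $\theta=\lambda^{-1}\sign(w-w')B^*\eta$.
As $B^*$ is an averaging operator, $|\theta|\le1$ and $\theta^2\le\lambda^{-2}B^*(\eta^2)$.
It remains to use $\exp(\theta)-1\le\theta+\theta^2$.
\end{proof}

\begin{theorem}
\label{thm:basic}
Let \cref{ass:abstract} hold and $\tau^{-1}\ge29$.
Let $(x^k,w^k)\in\CC$ with $w^k>0$, and let $y^k$ be generated by \eqref{eq:dual}.
Fix $(x,w)\in\CC$, and suppose that \eqref{eq:three} holds, with a finite right-hand side, for $k=0,\ldots,N-1$.
Then
\[
\sum_{k=0}^{N-1}\Bigl[F^k(x^{k+1})-F^k(x)+\rho_k+(\tau^{-1}-29)\KL(w^{k+1},w^k)\Bigr]
+N\bigl[G(K\tilde x^N)-G(Kx)\bigr]\le\frac{\Ent(w)}{\tau},
\]
where $\Ent(w):=\iprod{w}{\log(w/w^0)}+2\norm{w^0}_1$.
\end{theorem}

\begin{proof}
Fix $y\in\dom G^*$.
We write $\mu:=Bw$ and $\eta^k:=|y^k-y^{k-1}|\le2$, as well as $\nu^k:=B|w^{k+1}-w^k|$ and $\KL_k:=\KL(w^{k+1},w^k)$.
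Define
\begin{align*}
\Psi_1^k&:=\iprod{\mu^k}{s^k-y^k\cdot y},&
\Psi_2^k&:=\iprod{K(x^k-x)}{y-y^k},\\
\Psi_3^k&:=\iprod{s^{k-1}}{\mu^k-\mu},&
\Psi_4^k&:=\tfrac14\iprod{\mu^k}{(\eta^k)^2},
\end{align*}
and $\Psi^k:=\tau^{-1}\KL(w,w^k)+\Psi^k_1+\Psi^k_2+\Psi^k_3+\Psi^k_4$.

\textbf{One iteration.}
Written out, \eqref{eq:three} is
\begin{multline}
\label{eq:step:primal}
F^k(x^{k+1})-F^k(x)+\rho_k+\iprod{y^k}{K(x^{k+1}-x)}+\iprod{s^k-s^{k-1}}{\mu^{k+1}-\mu}\\
\le\tau^{-1}\bigl[\KL(w,w^k)-\KL(w,w^{k+1})-\KL_k\bigr].
\end{multline}
The dual step says that $\mu^ky^k-\mu^{k+1}y^{k+1}+K(2x^{k+1}-x^k)\in\partial G^*(y^{k+1})$.
Using $y^k\cdot y^{k+1}=s^k+s^{k+1}-\frac12(\eta^{k+1})^2$, we deduce
\begin{multline}
\label{eq:step:dual}
G^*(y^{k+1})-G^*(y)+\iprod{K(2x^{k+1}-x^k)}{y-y^{k+1}}
\le\iprod{\mu^{k+1}y^{k+1}-\mu^ky^k}{y-y^{k+1}}\\
=\Psi_1^k-\Psi_1^{k+1}-\iprod{\mu^{k+1}-\mu^k}{s^{k+1}}-\tfrac12\iprod{\mu^k}{(\eta^{k+1})^2}.
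\end{multline}
The two terms of \eqref{eq:step:primal} and \eqref{eq:step:dual} that contain $K$ sum to
\[
\iprod{Kx^{k+1}}{y}-\iprod{Kx}{y^{k+1}}+\Psi_2^{k+1}-\Psi_2^k-\iprod{K(x^{k+1}-x^k)}{y^{k+1}-y^k}.
\]
Moreover, $G^*(y^{k+1})-\iprod{Kx}{y^{k+1}}\ge-G(Kx)$ and
\[
\iprod{s^k-s^{k-1}}{\mu^{k+1}-\mu}=\Psi_3^{k+1}-\Psi_3^k-\iprod{s^{k-1}}{\mu^{k+1}-\mu^k}.
\]
Let $\Gamma_k:=F^k(x^{k+1})-F^k(x)+\rho_k+\iprod{Kx^{k+1}}{y}-G^*(y)-G(Kx)$.
Adding \eqref{eq:step:primal} and \eqref{eq:step:dual} now gives
\begin{multline*}
\Gamma_k+\Psi^{k+1}-\Psi^k+\tau^{-1}\KL_k
\le\iprod{K(x^{k+1}-x^k)}{y^{k+1}-y^k}-\iprod{\mu^{k+1}-\mu^k}{s^{k+1}-s^{k-1}}\\
-\tfrac12\iprod{\mu^k}{(\eta^{k+1})^2}+\Psi_4^{k+1}-\Psi_4^k.
\end{multline*}
Both $|K(x^{k+1}-x^k)|$ and $|\mu^{k+1}-\mu^k|$ are at most $\nu^k$, the former by \eqref{eq:majorant}.
Since all dual iterates satisfy $|y^k|\le1$, we have $|s^{k+1}-s^{k-1}|\le\eta^{k+1}+\eta^k$ and
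$\Psi_4^{k+1}\le\frac14\iprod{\mu^k}{(\eta^{k+1})^2}+\frac12\iprod{\nu^k}{\eta^{k+1}}$.
The right-hand side is therefore at most
\[
\Bigl[\tfrac52\iprod{\nu^k}{\eta^{k+1}}-\tfrac14\iprod{\mu^k}{(\eta^{k+1})^2}\Bigr]
+\Bigl[\iprod{\nu^k}{\eta^k}-\tfrac14\iprod{\mu^k}{(\eta^k)^2}\Bigr].
\]
\Cref{lem:young}, with $\lambda=10$ and $\lambda=4$, bounds the brackets by $25\KL_k$ and $4\KL_k$.
Thus
\begin{equation}
\label{eq:lyapunov}
\Gamma_k+(\tau^{-1}-29)\KL_k\le\Psi^k-\Psi^{k+1}.
\end{equation}

\textbf{Summation.}
We have $\Psi^0_1=\Psi^0_3=\Psi^0_4=0$ and $\Psi_2^0\le\norm{w}_1+\norm{w^0}_1$.
At the other end, $\Psi_1^N\ge-\frac12\norm{w^N}_1$, $\Psi_2^N\ge-2\norm{w^N}_1-2\norm{w}_1$, $\Psi_3^N\ge-\frac12\norm{w}_1$ and $\Psi_4^N\ge0$.
The first claim of \cref{lem:young} then gives
$\Psi^N\ge(\tau^{-1}-5)\KL(w,w^N)-\frac{15}2\norm{w}_1$.
Hence
\[
\Psi^0-\Psi^N\le\tau^{-1}\KL(w,w^0)+\tfrac{17}2\norm{w}_1+\norm{w^0}_1\le\tau^{-1}\Ent(w).
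\]
We finish by summing \eqref{eq:lyapunov} over $k$ and taking the supremum over $y$.
\end{proof}

\section{Geometric multigrid}
\label{sec:geometric}

We now apply \cref{thm:basic} on a hierarchy of uniform grids.
We verify \cref{ass:abstract} in \cref{sec:transfer}, estimate the multilevel coefficients of an image in \cref{sec:decomposition}, and prove \eqref{eq:intro:rate} in \cref{sec:rate}.

\subsection{Grids and transfer operators}
\label{sec:transfer}

For $\ell=0,\ldots,m$, let $h_\ell:=2^{-\ell}$, and let $X_\ell$ be the space of real functions on the periodic grid $\Omega_\ell:=(h_\ell\Z/\Z)^d$.
Norms and inner products are taken with respect to the uniform probability measure on each grid.
The fine grid has width $h:=h_m$ and $n:=h^{-d}$ nodes, and $X:=X_m$.
With $\mathbf e_p$ the coordinate vectors, we set
\[
D_px:=\frac{x(\cdot+h\mathbf e_p)-x}{h},\qquad\nabla_hx:=(D_1x,\ldots,D_dx),\qquad\text{and}\qquad\BV{x}:=\sum_{p=1}^d\norm{D_px}_1.
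\]

\begin{assumption}
\label{ass:grid}
The objective is
\[
J(x)=E(x)+\frac1n\sum_{i\in\Omega_m}\bigl[f_i(x_i)+\gamma_i([\nabla_hx]_i)\bigr],
\]
where $E$ is convex with $L$-Lipschitz gradient, and each function $(t,\xi)\mapsto f_i(t)+\gamma_i(\xi)$ is convex and $\alpha$-Lipschitz on $\R\times\R^d$ for some $\alpha>0$.
\end{assumption}

This includes isotropic and anisotropic TV with quadratic or $L^1$ data terms.
In this section, we dualize both nonsmooth terms by taking $\II=\Omega_m$, $b_i=1/n$,
\begin{equation}
\label{eq:lift}
Kx:=\alpha(x,\nabla_hx),\qquad\text{and}\qquad g_i(t,\xi):=f_i(t/\alpha)+\gamma_i(\xi/\alpha).
\end{equation}

The prolongation $P:X_{\ell-1}\to X_\ell$ is multilinear interpolation.
The restriction $R:=P^*$ is full weighting, with the stencil $\frac14(1\ \,2\ \,1)$ in each direction.
Their compositions are $P_\ell:X_\ell\to X$ and $R_\ell=P_\ell^*$.
On each level, we also use the self-adjoint average
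\[
Sc:=\frac1{3d+1}\Bigl(c+\sum_{p=1}^dS_pc\Bigr),\qquad\text{where}\qquad S_pc:=c(\cdot-h_\ell\mathbf e_p)+c+c(\cdot+h_\ell\mathbf e_p).
\]
The operators $P$, $R$ and $S$, and their adjoints, are non-negative and preserve constants.
They are therefore non-expansive in the $L^1$, $L^2$ and $L^\infty$ norms.

Let $\kappa:=(3d+1)\alpha$.
We take $W$ to consist of the families $w=(w_{\ell,\pm})$ with $w_{\ell,\pm}\in X_\ell$, and set
\begin{gather*}
\iprod{w}{w'}:=\kappa\sum_{\ell,\pm}h_\ell^{-1}\iprod{w_{\ell,\pm}}{w'_{\ell,\pm}},\qquad
Bw:=\kappa\sum_\ell h_\ell^{-1}P_\ell S(w_{\ell,+}+w_{\ell,-}),\\
\CC:=\Bigl\{(x,w)\Bigm|0\le w\le2,\ x=\sum_\ell P_\ell(w_{\ell,+}-w_{\ell,-})\Bigr\}.
\end{gather*}

\begin{lemma}
\label{lem:grid}
These choices satisfy \cref{ass:abstract}.
Moreover, $\norm{x-x'}^2\le16\kappa^{-1}\KL(w,w')$ for all $(x,w),(x',w')\in\CC$ with $w'>0$.
\end{lemma}

\begin{proof}
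We have $[B^*s]_{\ell,\pm}=SR_\ell s$, so $B^*1=1$.
Also $B1>0$.
Let $c\in X_\ell$, and first take $d=1$.
A fine edge lies between two consecutive nodes $i,i'$ of $\Omega_\ell$, and on it $|D_1P_\ell c|\le h_\ell^{-1}(|c_i|+|c_{i'}|)$.
The function $S_1|c|$ is at least $|c_i|+|c_{i'}|$ at both $i$ and $i'$.
Hence $|D_1P_\ell c|\le h_\ell^{-1}P_\ell S_1|c|$.
By the tensor product structure, $|D_pP_\ell c|\le h_\ell^{-1}P_\ell S_p|c|$ in any dimension.
Summing over $p$ and adding $|P_\ell c|\le h_\ell^{-1}P_\ell|c|$ gives $|KP_\ell c|\le\kappa h_\ell^{-1}P_\ell S|c|$.
This proves \eqref{eq:majorant}.

The function $t\log t$ has second derivative at least $1/2$ on $(0,2]$, so $\KL(w,w')\ge\frac14\norm{w-w'}^2$.
As $\sum_{\ell,\pm}h_\ell\le4$, the Cauchy--Schwarz inequality gives
\[
\norm{x-x'}^2\le\Bigl(\sum_{\ell,\pm}\norm{w_{\ell,\pm}-w'_{\ell,\pm}}\Bigr)^2\le4\kappa^{-1}\norm{w-w'}^2.\qedhere
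\]
\end{proof}

\subsection{Multilevel decomposition}
\label{sec:decomposition}

We represent the comparison point by its Laplacian pyramid \cite{BA}.
This is needed only in the analysis.

\begin{lemma}
\label{lem:pyramid}
For every $x\in X$ with $\norm{x}_\infty\le1$, there is a $w$ with $(x,w)\in\CC$ and
\[
\kappa^{-1}\Ent(w)\le9+\sum_{\ell=1}^m(2\ell+1)\sum_{p=1}^d\min\Bigl\{\norm{D_px}_1,\ \frac{h_\ell}2\norm{D_p^2x}_1\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $c_0:=R_0x$ and $c_\ell:=(\Id-PR)R_\ell x$ for $\ell\ge1$.
Then $x=\sum_\ell P_\ell c_\ell$, $|c_0|\le1$ and $|c_\ell|\le2$.
We take $w_{\ell,\pm}$ to be the positive and negative parts of $c_\ell$.
Since $w^0_{\ell,\pm}\equiv4^{-\ell}$, we have $\log(w_{\ell,\pm}/w^0_{\ell,\pm})\le2\ell+1$ and $\norm{w^0}_1\le4\kappa$.
Thus
\[
\kappa^{-1}\Ent(w)\le9+\sum_{\ell=1}^m(2\ell+1)h_\ell^{-1}\norm{c_\ell}_1.
\]
Write $\partial_p^2\zeta:=\zeta(\cdot+h_\ell\mathbf e_p)-2\zeta+\zeta(\cdot-h_\ell\mathbf e_p)$.
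For $d=1$ and $\zeta\in X_\ell$, numbering the nodes by integers,
\[
[(\Id-PR)\zeta]_i=
\begin{cases}
-\frac14[\partial_1^2\zeta]_i,&i\text{ even},\\[2pt]
-\frac18\bigl([\partial_1^2\zeta]_{i-1}+4[\partial_1^2\zeta]_i+[\partial_1^2\zeta]_{i+1}\bigr),&i\text{ odd}.
\end{cases}
\]
So $\norm{(\Id-PR)\zeta}_1\le\frac12\norm{\partial_1^2\zeta}_1$.
In general, $PR$ is a product of $d$ such one-dimensional operators, each non-expansive in $L^1$.
Telescoping gives $\norm{(\Id-PR)\zeta}_1\le\frac12\sum_p\norm{\partial_p^2\zeta}_1$.
Finally, $R_\ell$ commutes with translations by $h_\ell\mathbf e_p$, whence
\[
\norm{\partial_p^2R_\ell x}_1\le\norm{\partial_p^2x}_1\le\min\bigl\{2h_\ell\norm{D_px}_1,\ h_\ell^2\norm{D_p^2x}_1\bigr\}.\qedhere
\]
\end{proof}

\subsection{Mesh-independent convergence}
\label{sec:rate}

The following is our main result.
It applies in particular when $x$ is a minimizer.
Any known bound on $\norm{x}_\infty$ can be scaled to $1$.

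\begin{theorem}
\label{thm:geometric}
Let \cref{ass:grid} hold.
An iteration of \cref{alg:geometric} costs one gradient of $E$, one proximal map of each $g_i^*$, and $O(n)$ further operations.
For all $N\ge1$ and all $x\in X$ with $\norm{x}_\infty\le1$,
\begin{equation}
\label{eq:rate:rough}
J(\tilde x^N)-J(x)\le\frac{(29\kappa+8L)\bigl(9+(m+1)^2\BV{x}\bigr)}{N}.
\end{equation}
If $\gamma_i$ does not depend on $i$, then also
\begin{equation}
\label{eq:rate:uniform}
J(\tilde x^N)-J(x)\le\frac{(29\kappa+8L)\bigl(9+(2\log_2N+4)^2\BV{x}\bigr)+\norm{\nabla E(x)}\sqrt{2\BV{x}}}{N}.
\end{equation}
\end{theorem}

\begin{proof}
The restrictions are computed level by level, and the sums of prolongations by Horner's rule.
This takes $O(\sum_\ell h_\ell^{-d})=O(n)$ operations.

With $F^k:=\iprod{\nabla E(x^k)}{\cdot}$, the minimization of \eqref{eq:primal} over $\CC$ separates over the entries of $w$.
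Its solution is the update of \cref{alg:geometric}, and is positive.
By \cref{lem:three}, \eqref{eq:three} holds with $\rho_k=0$.
The convexity and smoothness of $E$, together with \cref{lem:grid}, give
\[
E(x^{k+1})-E(x)\le F^k(x^{k+1})-F^k(x)+8L\kappa^{-1}\KL(w^{k+1},w^k).
\]
Here $8L\kappa^{-1}=\tau^{-1}-29$.
Therefore \cref{thm:basic} and Jensen's inequality yield
\begin{equation}
\label{eq:oracle}
J(\tilde x^N)-J(x)\le\frac{29\kappa+8L}{N}\,\kappa^{-1}\Ent(w)\quad\text{for all}\quad(x,w)\in\CC.
\end{equation}
As $\sum_{\ell=1}^m(2\ell+1)\le(m+1)^2$, \cref{lem:pyramid} proves \eqref{eq:rate:rough}.

For \eqref{eq:rate:uniform}, let $j:=\lfloor2\log_2N\rfloor+1$.
If $j\ge m$, the claim follows from \eqref{eq:rate:rough}.
Otherwise, let $x'$ be the average of the translates $x(\cdot+z)$ over all $z\in h\Z^d$ with $|z|_\infty\le h_j/2$.
Then $\norm{x'}_\infty\le1$ and
\[
\norm{D_px'}_1\le\norm{D_px}_1,\qquad\norm{D_p^2x'}_1\le2h_j^{-1}\norm{D_px}_1,\qquad\tfrac12\norm{x'-x}^2\le\norm{x'-x}_1\le h_j\BV{x}.
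\]
\Cref{lem:pyramid} provides $(x',w')\in\CC$ with
\[
\kappa^{-1}\Ent(w')\le9+\BV{x}\sum_{\ell\ge1}(2\ell+1)\min\{1,2^{j-\ell}\}=9+(j^2+4j+5)\BV{x}.
\]
Since $\gamma_i$ does not depend on $i$, Jensen's inequality gives
\begin{equation}
\label{eq:diminish}
\sum_i\gamma_i([\nabla_hx']_i)\le\sum_i\gamma_i([\nabla_hx]_i).
\end{equation}
Consequently, $J(x')-J(x)\le(\alpha+L)h_j\BV{x}+\norm{\nabla E(x)}\sqrt{2h_j\BV{x}}$.
We add this to \eqref{eq:oracle} for $(x',w')$, and use $h_j\le N^{-2}$ and $j^2+4j+6\le(j+3)^2$.
\end{proof}

\begin{remark}[Natural boundary conditions]
\label{rem:neumann}
The bound \eqref{eq:rate:uniform} also holds for the usual isotropic TV on a cube.
Place the image on the indices $0,\ldots,\frac1{2h}-1$ in each direction.
Let $\gamma_i$ be a fixed multiple of the Euclidean length of those differences that stay within the image, and extend $x$ to the torus by even reflection.
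Only \eqref{eq:diminish} needs a new proof.
Let $\varphi$ be the periodic one-dimensional box kernel that defines $x'$.
In each direction, averaging acts on the image by the doubly stochastic matrix $\varphi(i-i')+\varphi(i+i'+1)$.
It acts on the differences in that direction by $\varphi(i-i')-\varphi(i+i'+2)$.
The latter lies in $[0,\varphi(i-i')]$, because $i+i'+2$ is at distance at least $|i-i'|$ from $h^{-1}\Z$.
Hence, within the image, $|\nabla_hx'|$ is bounded by a doubly stochastic average of $|\nabla_hx|$, and \eqref{eq:diminish} follows.
\end{remark}

\begin{example}[Denoising]
Let $J(x)=\frac12\norm{x-u}^2+\alpha\norm{\nabla_hx}_1$ for data $0\le u\le1$.
By truncation, the minimizer satisfies $0\le\hat x\le1$.
From $J(\hat x)\le J(0)$, we get $\BV{\hat x}\le\sqrt d/(2\alpha)$.
Thus \eqref{eq:intro:rate} holds with $C$ depending only on $\alpha$ and $d$.
No regularity of the data or of a dual solution is required.
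\end{example}

\section{Nonsmooth coarse functions and unstructured meshes}
\label{sec:aggregation}

We return to \eqref{eq:problem} with a function $F$ that may contain constraints, and so must stay in the primal step.
If the prolongation is piecewise constant, that step is an optimization problem on a tree.
We derive this problem in \cref{sec:tree}, solve it in \cref{sec:coarse}, and prove convergence in \cref{sec:sliding}.
In \cref{sec:hierarchy}, we choose the hierarchy.

\subsection{Aggregation}
\label{sec:tree}

\begin{assumption}
\label{ass:tree}
$X=\R^n$ has the norm $\norm{x}^2=\sum_ia_ix_i^2$, where $a_i>0$ and $\sum_ia_i=1$.
We have $F(x)=\sum_ia_if_i(x_i)$, where each $f_i:\R\to(-\infty,\infty]$ is convex and lower semicontinuous, and its domain meets $[-1,1]$.
The function $E$ is convex with $L$-Lipschitz gradient for some $L>0$, and $G$ is as in \cref{ass:abstract}.
The kernel of $K$ consists of the constants.
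Each block $K_e$ is non-zero, has at most $q$ rows, and involves at most $q$ nodes.
\end{assumption}

We regard $q$ as a constant.
An evaluation of $f_i$, of a proximal map of $f_i$ or $g_e^*$, or of an elementary function counts as one operation.

A \emph{hierarchy} $\TT$ is a rooted tree of subsets of $\{1,\ldots,n\}$, called aggregates.
The root is the whole set, the leaves are the singletons, and every other aggregate is the disjoint union of at least two children.
We write $m$ for the depth and $Q^\uparrow$ for the parent of $Q$.
Sums over $Q$ exclude the root.
A \emph{potential} $\zeta\in\R^\TT$ collects the variables of all levels.
It \emph{extends} $x$ if $\zeta_{\{i\}}=x_i$ for all $i$, and its increments are $c_Q(\zeta):=\zeta_Q-\zeta_{Q^\uparrow}$.
We define
\[
\pi_Q:=\norm{K\one_Q}_1>0,\qquad\Pi:=\sum_Q\pi_Q,\qquad\text{and}\qquad
|x|_\TT:=\min_{\zeta\text{ extends }x}\ \sum_Q\pi_Q|c_Q(\zeta)|.
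\]

The space $W$ now has two entries $w_{Q,\pm}$ of weight $\pi_Q$ for each $Q$.
We take
\[
Bw:=\sum_Q(w_{Q,+}+w_{Q,-})|K\one_Q|.
\]
The set $\CC$ consists of all $(x,w)$ with $w\ge0$ for which some $\zeta\in[-1,1]^\TT$ extends $x$ and satisfies $w_{Q,+}-w_{Q,-}=c_Q(\zeta)$ for all $Q$.
Then $x-\sum_Qc_Q(\zeta)\one_Q$ is constant, so \cref{ass:abstract} holds.
We fix $\tau:=1/29$, $x^0:=0$ and $w^0:\equiv\beta$, where $\beta\in(0,1]$.

Suppose that
\begin{equation}
\label{eq:Fk}
F^k=F+\lambda\norm{\cdot}^2+\text{an affine function},\qquad\text{where}\quad0<\lambda\le L.
\end{equation}
For a given $\zeta$, we can minimize \eqref{eq:primal} over $w$ explicitly.
Stationarity along the direction $(1,1)$ in $(w_{Q,+},w_{Q,-})$ reads
$w_{Q,+}w_{Q,-}=w^k_{Q,+}w^k_{Q,-}\exp(-2\tau[B^*(s^k-s^{k-1})]_Q)$.
We always obtain $w^{k+1}$ from a potential in this way.
Hence, by induction, the minimizer for the increment $c=c_Q(\zeta)$ is
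\begin{equation}
\label{eq:wc}
w_{Q,\pm}(c):=\omega_Q^{k+1}\exp\Bigl(\pm\arsinh\frac{c}{2\omega_Q^{k+1}}\Bigr),\qquad
\omega_Q^{k+1}:=\beta\exp(-\tau[B^*s^k]_Q)\in[\beta/2,\beta].
\end{equation}
The primal step thus reduces to
\begin{equation}
\label{eq:treeproblem}
\min_{\zeta\in[-1,1]^\TT}\ \Phi(\zeta):=\sum_i\phi_i(\zeta_{\{i\}})+\sum_Q\psi_Q(c_Q(\zeta)).
\end{equation}
Here $\sum_i\phi_i(x_i)=F^k(x)+\iprod{y^k}{Kx}$, and $\psi_Q$ is the contribution of $Q$ to the last two terms of \eqref{eq:primal}.
Differentiating these along $(\frac12,-\frac12)$, and writing $c_Q^k:=w^k_{Q,+}-w^k_{Q,-}$, we find
\begin{equation}
\label{eq:psi}
\psi_Q'(c)=\frac{\pi_Q}\tau\Bigl[\arsinh\frac c{2\omega_Q^{k+1}}-\arsinh\frac{c_Q^k}{2\omega_Q^k}\Bigr].
\end{equation}
All $\phi_i$ and $\psi_Q$ are strictly convex, so \eqref{eq:treeproblem} has a unique solution $\zeta^*$.

\subsection{Construction of the coarse functions}
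\label{sec:coarse}

Starting from $\Phi_{\{i\}}:=\phi_i$, we define the coarse function of an aggregate by
\begin{equation}
\label{eq:coarsefunction}
\Phi_Q(t):=\sum_{Q'\text{ child of }Q}\ \min_{|t'|\le1}\bigl[\Phi_{Q'}(t')+\psi_{Q'}(t'-t)\bigr].
\end{equation}
Minimizing at the root, and then passing the minimizers $t'$ down the tree, solves \eqref{eq:treeproblem}.
The coherence conditions of \cite{GV25,GV26} match subdifferentials at one point, so a single active fine-grid constraint can block a coarse variable.
In \eqref{eq:coarsefunction}, such a node can stay behind while its aggregate moves.

It suffices to tabulate each $\Phi_Q$ at $O(m)$ points.
This follows from a proximity and scaling argument of the kind used in \cite{HS,Murota}, in which the depth of the tree replaces the number of variables.
Set $\Phi:=\infty$ outside $[-1,1]^\TT$.
We call $\zeta\in\dom\Phi$ \emph{$\Delta$-optimal} if $\Phi(\zeta\pm\Delta\one_A)\ge\Phi(\zeta)$ for all $A\subset\TT$.

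\begin{lemma}
\label{lem:proximity}
If $\zeta$ and $\zeta'$ are $\Delta$-optimal for some $\Delta>0$, then $\norm{\zeta'-\zeta}_\infty\le(2m+1)\Delta$.
\end{lemma}

\begin{proof}
Otherwise, by symmetry, we may assume that $\zeta'-\zeta>(2m+1)\Delta$ at some aggregate.
Let $A$ consist of the aggregates that can be reached from it by a path along which $\zeta'-\zeta$ drops by at most $\Delta$ per edge.
Simple paths have at most $2m$ edges, so $\zeta'-\zeta>\Delta$ on $A$.
Across each edge that leaves $A$, the drop exceeds $\Delta$.

Replace $(\zeta,\zeta')$ by $(\zeta+\Delta\one_A,\zeta'-\Delta\one_A)$.
In each term of $\Phi$, including the box constraints, the two arguments either stay fixed, or move towards each other by $\Delta$, which is less than their distance.
By convexity, no term of $\Phi(\zeta)+\Phi(\zeta')$ increases.
Either an edge leaves $A$, or $A$ contains a leaf, so some strictly convex term decreases.
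This contradicts the $\Delta$-optimality of $\zeta$ or of $\zeta'$.
\end{proof}

\begin{lemma}
\label{lem:inexact}
Let \cref{ass:tree} and \eqref{eq:Fk} hold, and let $\delta\in(0,1]$.
In $O(nm^2\log(2m/\delta))$ operations, we can compute $(x^{k+1},w^{k+1})\in\CC$ of the form \eqref{eq:wc} such that \eqref{eq:three} holds with
\[
\rho_k=\lambda\norm{x-x^{k+1}}^2-(609\Pi/\beta+8L)\delta
\]
for every $(x,w)\in\CC$ that satisfies $w_{Q,+}+w_{Q,-}\le2$ for all $Q$.
\end{lemma}

\begin{proof}
The minimizer of $\phi_i$ over $\R$ is a proximal map of $f_i$.
Clipping it to $[-1,1]$, and using zero on the other aggregates, gives a feasible potential.
Every feasible potential is $3$-optimal.

Given a $\Delta$-optimal $\zeta$, any minimizer of $\Phi$ over the lattice $\zeta+(\Delta/2)\Z^\TT$ is both $\Delta$-optimal and $(\Delta/2)$-optimal.
By \cref{lem:proximity}, each of its entries is one of $8m+5$ known values.
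The recursion \eqref{eq:coarsefunction}, restricted to these values, therefore finds such a minimizer in one V-cycle of cost $O(nm^2)$.
We repeat until $(2m+1)\Delta\le\delta$.
As $\zeta^*$ is $\Delta$-optimal for every $\Delta$, we then have $\norm{\zeta-\zeta^*}_\infty\le\delta$.

Finally, we replace each leaf value by the minimizer of $\phi_i$ over $[\zeta_{\{i\}}-\delta,\zeta_{\{i\}}+\delta]\cap[-1,1]$, again by clipping.
The resulting potential $\zeta$ defines $x^{k+1}$ and, through \eqref{eq:wc}, $w^{k+1}$.
It satisfies
\[
\phi_i(x_i^{k+1})\le\phi_i(\zeta^*_{\{i\}}),\qquad|x_i^{k+1}-\zeta^*_{\{i\}}|\le2\delta,\qquad\text{and}\qquad|c_Q(\zeta)-c_Q(\zeta^*)|\le3\delta.
\]

\Cref{lem:three} gives \eqref{eq:three} for the exact solution.
We estimate how its left-hand side changes when $\zeta$ replaces $\zeta^*$.
The terms $\phi_i$ do not increase.
For $|c|\le2$, \eqref{eq:psi} gives $|\psi_Q'(c)|\le4\pi_Q/(\tau\beta)$.
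By \eqref{eq:wc}, the functions $\log w_{Q,\pm}(c)$ are $\beta^{-1}$-Lipschitz, and $w_{Q,+}(c)+w_{Q,-}(c)$ is $1$-Lipschitz.
So the contribution of $Q$ to $\tau^{-1}\KL(w,w^{k+1})$ is $3\pi_Q/(\tau\beta)$-Lipschitz in $c$.
These terms together change by at most $21\Pi\delta/(\tau\beta)=609\Pi\delta/\beta$.
The term $\lambda\norm{x-x^{k+1}}^2$ changes by at most $8L\delta$.
\end{proof}

\subsection{Convergence}
\label{sec:sliding}

In inverse problems, $\nabla E$ is often far more expensive than a V-cycle.
Since \cref{thm:basic} allows $F^k$ to change freely, we can keep one gradient for many iterations, without restarting the method.
This is the gradient sliding idea of \cite{Lan}.
It leads to \cref{alg:tree}.

\begin{algorithm}[t]
\caption{Entropic primal-dual multigrid with aggregation}
\label{alg:tree}
\begin{algorithmic}[1]
\Require A problem satisfying \cref{ass:tree}, a hierarchy $\TT$, integers $T,M\ge1$, and $\beta,\delta\in(0,1]$.
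\State Set $\tau:=1/29$, $x^0:=v^0:=\tilde v^0:=0$, $y^{-1}:=y^0:=0$ and $w^0:\equiv\beta$.
\For{$t=1,\ldots,T$}
\State $z^t:=\frac{t-1}{t+1}\tilde v^{t-1}+\frac2{t+1}v^{t-1}$
\State Perform the next $tM$ iterations of \eqref{eq:primal} and \eqref{eq:dual}, using \cref{lem:inexact}, with
\Statex \hspace{4em}$F^k(x):=F(x)+\iprod{\nabla E(z^t)}{x}+\frac Lt\norm{x-v^{t-1}}^2$.
\State Let $v^t$ be the mean of the $tM$ new primal iterates.
\State $\tilde v^t:=\frac{t-1}{t+1}\tilde v^{t-1}+\frac2{t+1}v^t$
\EndFor
\State \Return $\tilde v^T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:tree}
Let \cref{ass:tree} hold.
\Cref{alg:tree} uses $T$ gradients of $E$ and $N=MT(T+1)/2$ iterations, each of cost $O(m|\II|+nm^2\log(2m/\delta))$.
For all $x\in\dom F$ with $\norm{x}_\infty\le1$,
\begin{equation}
\label{eq:rate:tree}
J(\tilde v^T)-J(x)\le\frac{2L\norm{x}^2}{T(T+1)}+\frac{29\bigl(|x|_\TT\log(2/\beta)+4\beta\Pi\bigr)}{N}+\Bigl(\frac{609\Pi}\beta+8L\Bigr)\delta.
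\end{equation}
\end{theorem}

\begin{proof}
For each $e$, at most $qm$ aggregates have $K_e\one_Q\ne0$.
So $B$ and $B^*$ can be applied in $O(m|\II|)$ operations, and the cost follows from \cref{lem:inexact}.

Take a potential $\zeta$ that attains $|x|_\TT$.
By truncation, we may assume that $\zeta\in[-1,1]^\TT$.
Let $w_{Q,\pm}$ be the positive and negative parts of $c_Q(\zeta)$.
Then $(x,w)\in\CC$, $w_{Q,+}+w_{Q,-}\le2$, and $\Ent(w)\le|x|_\TT\log(2/\beta)+4\beta\Pi$.

Write $A_t:=t(t+1)/2$, and let $\epsilon$ be the last term of \eqref{eq:rate:tree}.
We have $A_t\tilde v^t=A_{t-1}\tilde v^{t-1}+tv^t$, so $\tilde v^T=\tilde x^N$.
Also $\tilde v^t-z^t=(t/A_t)(v^t-v^{t-1})$ and $t^2\le2A_t$.
The smoothness and convexity of $E$ therefore give
\[
A_tE(\tilde v^t)-A_{t-1}E(\tilde v^{t-1})-tE(x)\le t\iprod{\nabla E(z^t)}{v^t-x}+L\norm{v^t-v^{t-1}}^2.
\]
Take $\rho_k$ from \cref{lem:inexact} with $\lambda=L/t$.
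Summing over the iterations $k$ of the $t$-th pass, Jensen's inequality gives
\begin{multline*}
\frac1M\sum_k\bigl[F^k(x^{k+1})-F^k(x)+\rho_k\bigr]\ge t\bigl[F(v^t)-F(x)+\iprod{\nabla E(z^t)}{v^t-x}-\epsilon\bigr]\\
+L\bigl[\norm{v^t-v^{t-1}}^2-\norm{x-v^{t-1}}^2+\norm{x-v^t}^2\bigr].
\end{multline*}
We combine the two inequalities, sum over $t$, and use the convexity of $F$.
This yields
\[
\sum_{k=0}^{N-1}\bigl[F^k(x^{k+1})-F^k(x)+\rho_k\bigr]\ge N\bigl[(F+E)(\tilde x^N)-(F+E)(x)-\epsilon\bigr]-ML\norm{x}^2.
\]
\Cref{thm:basic} now proves \eqref{eq:rate:tree}.
\end{proof}

No constant in \eqref{eq:rate:tree} depends on $F$.
A single hierarchy, built from $K$ alone, therefore serves all data terms and constraints.

\subsection{Choice of the hierarchy}
\label{sec:hierarchy}

It remains to bound $|x|_\TT$ by the total variation.

\begin{example}[Uniform grids]
\label{ex:dyadic}
Let $K=\alpha\nabla_h$, with periodic or natural boundary conditions, and let $\TT$ consist of the dyadic cubes.
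A cube of side $h_\ell$ has $\pi_Q\le2d\alpha h_\ell^{d-1}$, so $\Pi\le4d\alpha/h$.
Take $\zeta_Q$ to be the mean of $x$ over $Q$.
The $L^1$ Poincar\'e inequality on the parent cubes shows that the sum of $h_\ell^d|c_Q(\zeta)|$ over level $\ell$ is at most $2h_\ell\BV{x}$.
Hence $|x|_\TT\le4d\alpha m\BV{x}$.
With $\beta=h$, the middle term of \eqref{eq:rate:tree} is $O(\alpha(1+m^2\BV{x})/N)$, as in \eqref{eq:rate:rough}.
\end{example}

For general meshes, we use the following result.
There, $\cut(Q)$ is the total capacity of the edges that leave $Q$.

\begin{theorem}[R\"acke, Shah and T\"aubig \cite{RST}, with the running time of Peng \cite{Peng}]
\label{thm:rst}
Consider a connected graph on $n$ nodes whose capacities have ratios bounded by a polynomial in $n$.
A randomized algorithm computes in nearly linear time a hierarchy of depth $O(\log n)$ that, with high probability, has the following property.
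If $r\in\R^n$ satisfies $\sum_ir_i=0$ and $|\sum_{i\in Q}r_i|\le\cut(Q)$ for all aggregates $Q$, then $r$ is the divergence of a flow whose magnitude on each edge is at most $O(\log^4n)$ times the capacity.
\end{theorem}

Let $\osc_ex$ be the difference between the largest and the smallest value of $x$ on the nodes of $e$.
We require, for some $\lambda_e>0$ and a constant $\chi$, that
\begin{equation}
\label{eq:elliptic}
\lambda_e\osc_ex\le b_e|K_ex|\le\chi\lambda_e\osc_ex\quad\text{for all}\quad x\in X,\ e\in\II.
\end{equation}
For the TV of piecewise linear finite elements with elementwise weights, $\chi$ depends only on the shape regularity of the mesh.
It depends neither on the grading nor on the weights.

\begin{corollary}
\label{cor:general}
Let \cref{ass:tree} and \eqref{eq:elliptic} hold, with the ratios $\lambda_e/\lambda_{e'}$ and $|\II|$ bounded by a polynomial in $n$.
Suppose that $J$ has a minimizer $\hat x$ with $\norm{\hat x}_\infty\le1$ and $\norm{K\hat x}_1\le V$ for a known $V$.
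Then, with high probability, we can find $x$ with $J(x)\le\min J+\varepsilon$ using
\[
O\bigl(1+\sqrt{L/\varepsilon}\bigr)\ \text{gradients of }E\qquad\text{and}\qquad
\tilde O\Bigl(|\II|\Bigl(1+\frac{L+V}{\varepsilon}\Bigr)\Bigr)\ \text{other operations}.
\]
The notation $\tilde O$ hides powers of $\log n$ and of $\log(2+(L+V+\Pi)/\varepsilon)$.
\end{corollary}

\begin{proof}
Join the nodes of each element $e$ by a path whose edges have capacity $\lambda_e$.
The resulting graph is connected, because $\ker K$ consists of the constants.
Let $\TT$ be given by \cref{thm:rst}.
By \eqref{eq:elliptic}, $\pi_Q\le\chi\cut(Q)$.
By linear programming duality, the minimum of $\sum_Q\cut(Q)|c_Q(\zeta)|$ over the extensions $\zeta$ of $x$ equals the maximum of $\sum_ir_ix_i$ over the vectors $r$ in \cref{thm:rst}.
Writing $r$ as the divergence of the flow provided there, and summing by parts, we obtain
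\[
|x|_\TT\le O(\log^4n)\,\chi\sum_eq\lambda_e\osc_ex\le O(\log^4n)\,\chi q\norm{Kx}_1.
\]
Now take $T:=\lceil\sqrt{8L/\varepsilon}\rceil$ and $\beta:=\min\{1,\varepsilon/(464\Pi)\}$ in \cref{thm:tree}.
Choose $M$ minimal with $29\cdot O(\log^4n)\chi qV\log(2/\beta)\le N\varepsilon/4$, and $\delta\le1$ maximal with the last term of \eqref{eq:rate:tree} at most $\varepsilon/4$.
Since $n\le q|\II|$, the claim follows.
\end{proof}

\begin{remark}[Relative accuracy]
In denoising and inpainting, the data term can be placed in $F\ge0$, so that $E=0$ and $G=\norm{\cdot}_1$.
Then $\norm{K\hat x}_1\le\min J$.
We may take $T=1$, and $L$, $\beta$ and $\delta$ as small as we like.
The same proof then gives $J(x)\le(1+\varepsilon)\min J+\varepsilon'$ in $\tilde O(|\II|/\varepsilon)$ operations for $\varepsilon\le1$, where $\varepsilon'>0$ enters only through logarithms.
\end{remark}

\section{Lower bounds}
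\label{sec:lower}

We finally show that the exponent in our rates cannot be improved.
The obstruction is an oscillation on the scale of the fine grid that the regularizer carries over a long distance.
In \cref{sec:lower:geometric}, we treat translation-invariant methods with arbitrarily powerful coarse solvers.
In \cref{sec:lower:bits}, we drop translation invariance and limit the size of the messages instead.
We use the grids of \cref{sec:transfer} with $d\ge2$ and $h\le1/4$, and write $H:=\{z\in\Omega_m\mid0\le z_1<1/2\}$.

Both proofs use the same observation.
A function $v$ on the one-dimensional periodic grid satisfies $\norm{D_1v}_1\ge2(\max v-v(3/4))$.
Hence
\begin{equation}
\label{eq:line}
\tfrac14\norm{D_1v}_1-\iprod{\one_{[0,1/2)}}{v}\ge-\tfrac12v(3/4).
\end{equation}

\subsection{Translation-invariant methods}
\label{sec:lower:geometric}

\begin{definition}
\label{def:method}
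A \emph{translation-invariant multigrid method} keeps at each fine node a state, in an arbitrary set, which is initially the datum at that node.
It performs any finite sequence of steps of two kinds.
\begin{enumerate}
\item A \emph{fine step} replaces each state by a function of the states within distance $h$ in the maximum norm.
The function is the same at all nodes.
\item A \emph{coarse step} appends to each state the local value of a field, computed in any way from all the states.
The only rule is that if the states are invariant under translation by $2h\mathbf e_2$, then the field is invariant under translation by $h\mathbf e_2$.
\end{enumerate}
The output at a node is a function of its final state, again the same at all nodes.
\end{definition}

The usual coarse-grid corrections obey this rule.
Any stencil restricts a $2h\mathbf e_2$-periodic field to a coarse field that is constant in the second direction.
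Coarse iterations with constant stencils, recursion to further levels, and exact solves of uniquely solvable coarse problems keep it so.
Multilinear and piecewise constant prolongation do so as well.
Global scalars, such as those of a line search, are constant fields.
The definition thus covers V- and W-cycles, full multigrid and inertial variants, as well as the method of \cite{GV26} on a periodic grid, with the transfer operators and coarse functions used there.
For a pointwise data term, it also covers \cref{alg:geometric}, with a bounded number of fine steps per iteration.

Let $\sigma(z):=(-1)^{z_2/h}$, and consider
\begin{equation}
\label{eq:hard}
J(x):=\frac12\norm{x-\sigma\one_H}^2+\frac14\Bigl(\norm{D_2x+1}_1+\sum_{p\ne2}\norm{D_px}_1\Bigr).
\end{equation}
This is anisotropic TV denoising of the image $x+z_2$, with data given by a ramp that has stripes on one half.

\begin{theorem}
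\label{thm:lower}
The minimizer of \eqref{eq:hard} is $\hat x=h\sigma/2$.
If a translation-invariant multigrid method performs fewer than $1/(4h)$ fine steps, and any number of coarse steps, then its output satisfies $J(x)-J(\hat x)\ge h/8$.
In particular, for each $N\ge1$, there is a mesh on which every such method with at most $N$ fine steps has error at least $1/(64N)$.
\end{theorem}

\begin{proof}
We have $D_p\hat x=0$ for $p\ne2$, while $D_2\hat x+1=1-\sigma$.
There is a function $\eta$ of $z_1$ with $D_1^*\eta=\one_H-\frac12$ and $|\eta|\le\frac18$.
Set $y_1:=\sigma\eta$, $y_2:=\frac14-\frac14h(1-h)(1+\sigma)$, and $y_p:=0$ for $p>2$.
Then $|y_p|\le\frac14$ for all $p$, and $y_2=\frac14$ wherever $D_2\hat x+1\ne0$.
Moreover,
\[
\hat x-\sigma\one_H+D_1^*y_1+D_2^*y_2=\sigma\Bigl[\frac h2-\one_H+\one_H-\frac12+\frac{1-h}2\Bigr]=0.
\]
So $\hat x$ is the minimizer, and $J(\hat x)=\frac12-\frac h4+\frac{h^2}8$.

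By induction, the states are always invariant under translation by $2h\mathbf e_2$.
Hence all fields appended by coarse steps are invariant under translation by $h\mathbf e_2$.
The data vanish outside $H$.
A second induction shows that after $k$ fine steps, the states at distance more than $kh$ from $H$ are invariant under translation by $h\mathbf e_2$.
Thus, on the plane $z_1=3/4$, the output $x$ does not depend on $z_2$.

Let $v(z_1)$ be the mean of $\sigma x$ over the other coordinates.
Then $v(3/4)=0$ and $\norm{D_1v}_1\le\norm{D_1x}_1$.
Also $\norm{D_2x+1}_1\ge1$, because $D_2x$ has mean zero.
Expanding the square in \eqref{eq:hard} and using \eqref{eq:line}, we get
\[
J(x)\ge\tfrac12+\tfrac14\norm{D_1v}_1-\iprod{\one_{[0,1/2)}}{v}\ge\tfrac12\ge J(\hat x)+h/8.
\]
For the last claim, take $h=2^{-m}$ with $1/(8N)\le h<1/(4N)$.
\end{proof}

The problems \eqref{eq:hard} satisfy \cref{ass:grid} with $L=1$, $\alpha=\sqrt d/4$ and $\gamma_i$ independent of $i$.
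They have $\norm{\hat x}_\infty\le1$, $\BV{\hat x}=1$ and $\norm{\nabla E(\hat x)}\le1$ on every mesh.
Hence \eqref{eq:rate:uniform} is optimal up to the factor $\log^2N$, even though these problems are strongly convex.

\subsection{V-cycles with bounded messages}
\label{sec:lower:bits}

Methods that use the position of a node, such as \cref{alg:tree}, fall outside \cref{def:method}.
For these, we count bits, as is done for pyramid computers \cite{MS}.

Place a deterministic processor at each node of each $\Omega_\ell$.
It knows its position and, on the fine level, the datum at its node.
A V-cycle visits the levels in the order $m,\ldots,0,\ldots,m$.
On a visit to level $\ell$, each processor of that level reads the words published earlier, within distance $2h_\ell$, on the levels $\ell-1$, $\ell$ and $\ell+1$.
It then computes without restriction, and publishes one word of $b\ge1$ bits.
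After $N$ cycles, the fine processors output $x$.

For an arbitrary function $\sigma$ of $(z_2,\ldots,z_d)$ with values $\pm1$, let
\[
J_\sigma(x):=\tfrac14\norm{D_1x}_1-\iprod{\sigma\one_H}{x}\quad\text{if }\norm{x}_\infty\le h/2,\qquad\text{and}\qquad J_\sigma(x):=\infty\quad\text{otherwise}.
\]
The minimum $-h/4$ is attained at $\hat x=h\sigma/2$, and $\BV{\hat x}\le d-1$.
These problems are covered by \cref{thm:tree,ex:dyadic}.

\begin{theorem}
\label{thm:bits}
If $h^{1-d}\ge b(32N)^{d+1}$, then for every such method there is a $\sigma$ for which the output satisfies $J_\sigma(x)-\min J_\sigma\ge h/8$.
\end{theorem}

\begin{proof}
Choose $j$ with $16N\le2^j<32N$.
The hypothesis implies $j<m$.
Through the levels $\ell>j$ alone, information travels a distance of at most $4N\sum_{\ell>j}h_\ell<1/4$.
The data outside $H$ do not depend on $\sigma$.
So the trace $u$ of the output on the plane $z_1=3/4$ is determined by the words published on the levels $\ell\le j$.
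These levels have at most $2(32N)^d$ processors, each of which publishes at most $2N$ words.
This makes at most $h^{1-d}/8$ bits.
Hence fewer than $\exp(h^{1-d}/8)$ different traces occur.

For a fixed $u$ with $\norm{u}_\infty\le h/2$, Hoeffding's inequality shows that at most a fraction $\exp(-h^{1-d}/8)$ of all $\sigma$ satisfy $\iprod{\sigma}{u}>h/4$.
Therefore, for some $\sigma$, the output is either infeasible, or its trace satisfies $\iprod{\sigma}{u}\le h/4$.
In the second case, we apply \eqref{eq:line} to $v=\sigma x$ on each line in the first direction, and obtain $J_\sigma(x)\ge-\frac12\iprod{\sigma}{u}\ge-h/8$.
\end{proof}

Suppose that $b$ and $C$ grow at most like powers of $\log(1/h)$.
By \cref{thm:bits}, an error bound $CN^{-r}$ for these problems then requires $r\le(d+1)/(d-1)$.
So no exponent $r>1$ is possible in all dimensions, whatever nonlinear operations the V-cycle performs.

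\section{Conclusions}

Multigrid can remove the dependence on the mesh from the convergence rate of primal-dual splitting.
For problems of TV type, the factor $1/h$ in the standard estimate is replaced by $\log^2N$, at the same order of cost per iteration.
Arbitrary pointwise constraints and unstructured meshes cost only logarithms of the problem size.
In contrast to the elliptic case, the uniform rate of geometric multigrid is necessarily sublinear, with the exponent $1$.

Some questions remain.
A factor $\log^2N$ separates \cref{thm:geometric,thm:lower}.
The lower bounds use anisotropic regularizers, so they leave room for faster rates for isotropic TV alone.
The upper bounds require $G$ to be Lipschitz and $E$ to be convex.
Finally, our results are theoretical: we have neither optimized the constants nor tested the methods numerically.

\end{document}
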